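# Sharp Convergence Orders for Anderson Acceleration under Coefficient Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the convergence order that undamped Anderson acceleration (AA) of depth $m$ can guarantee when it is applied to an iteration of order $r>1$ and its coefficients stay bounded. The answer is the root $\rho>1$ of $\rho^{m+1}=\rho+r-1$, which improves the estimates of Rebholz and Xiao. If the coefficients may grow like the power $-\gamma$ of the largest stored residual, with $0\le\gamma<r-1$, the same bound holds with $r-\gamma$ in place of $r$. For all $m\ge2$ and all such $r,\gamma$, we construct a map for which this R-order is attained, with full rank least squares problems, from an open set of initial guesses of upper density one at the fixed point. In particular, bounded coefficients and full rank guarantee for AA-Newton exactly the root of $\rho^{m+1}=\rho+1$. We also consider sublinearly converging iterations whose derivative at the fixed point has norm one. With bounded coefficients and a standard lower bound on residual differences, AA converges locally R-linearly at every depth.

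**Keywords** Anderson acceleration · R-order · Newton's method · Superlinear convergence · Sublinear convergence

## 1 Introduction

Anderson acceleration (AA) [1, 17] replaces the step $x_{k+1}=g(x_k)$ by an affine combination of the last $m+1$ values of $g$, with coefficients chosen by least squares. Most of its theory concerns linear convergence. Toth and Kelley [16] proved local convergence for contractions under a bound on the coefficients, and the one-step estimates of [4, 10] explain the gain in the rate. More recent results on the rate [5, 8, 12] assume that $\|g'(x^*)\|<1$ at the fixed point $x^*$.

Less is known when the underlying iteration does not converge linearly. Rebholz and Xiao [14] studied iterations of order $r$ under the standing assumption of bounded coefficients. Their main theorem bounds the new residual by the sum of the stored residuals raised to the power $\min\{2,\frac{r+1}2\}$, and the exponent $\frac{r+1}{2}$ is still the one quoted in [7]. For Newton's method with bounded coefficients, Pollock and Schwartz [11] bound the new error by the sum of the squares of the stored errors; see [18] for the Navier–Stokes equations. A higher order for AA-Newton, the root of $\rho^{m+1}=\rho^m+1$, is derived in [14, Sect. 4] from an estimate of [10] whose constant depends on how close the residual differences are to linear dependence. For scalar problems and $m=1$, AA is the secant method, whose exact order is known [13]. Safeguarding can restore the order of the underlying iteration [2, 3], but our subject is the unmodified algorithm.

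We prove three results.

1. If $g$ has order $r>1$ and the coefficients are bounded, then AA converges locally with R-order at least the root $\rho>1$ of
$$\rho^{m+1}=\rho+r-1.$$
Coefficient growth like the power $-\gamma$ of the largest stored residual, $0\le\gamma<r-1$, replaces $r$ by $r-\gamma$ (Theorem 3.3).

2. This order is optimal for every $m\ge 2$, $r$ and $\gamma$, and excluding a null set of initial guesses does not improve it. For a suitable map it is attained, with unique minimizers at all steps, from an open set that fills a fraction tending to one of a sequence of balls shrinking to $x^*$ (Theorem 3.8). For $r=2$ the map is a Newton map (Theorem 4.1). Thus for $m\ge2$ the AA-Newton order in [14] does not follow from bounded coefficients and full rank.

3. In the sublinear case, [14] raises a local exponent $r<1$ to $\frac{r+1}2$, which is still less than one. When the coefficient bound and the lower bound on residual differences used there hold uniformly along the iteration, we prove R-linear convergence (Theorem 5.1). If $m=1$ and $I-g'(x^*)$ is boundedly invertible, neither condition has to be assumed (Corollary 5.2).

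The proof of the first result is short, and most of the work lies in the second. There we prescribe the residuals first and construct the map afterwards, a strategy familiar from GMRES [6]. Other constructions of special AA sequences appear in [8], where orthogonality relations force AA to take plain fixed point steps, and in [12], where AA diverges to infinity with unique minimizers.

Section 2 fixes notation. Section 3 treats superlinear iterations, Sect. 4 Newton's method, and Sect. 5 sublinear iterations. The last section gives conclusions.

## 2 Mathematical Preliminaries

### 2.1 Fixed Points and Convergence Order

Let $X$ be a real Hilbert space with inner product $(\cdot,\cdot)$, and let $g(x^*)=x^*$. The *order* of a sequence $x_k\to x^*$ is
$$\liminf_{k\to\infty}\Big(\log\frac1{\|x_k-x^*\|}\Big)^{1/k}.$$
When it exceeds one, this is the R-order of [9]: the supremum of all $p$ such that $\|x_k-x^*\|\le C\vartheta^{p^k}$ for some $C$ and some $\vartheta<1$. An iteration that reaches a fixed point is stopped and has infinite order.

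For $m\ge1$ and $r>1$, we write $\rho(m,r)$ for the unique root in $(1,\infty)$ of
$$\rho^{m+1}=\rho+r-1. \tag{2.1}$$

A $C^\infty$ map on $\mathbb R^d$ is *flat* if it vanishes at $0$ with all its derivatives. The *upper density* at $0$ of a set $S\subset\mathbb R^d$ is $\limsup_{\varepsilon\to0}|S\cap B_\varepsilon|/|B_\varepsilon|$, where $B_\varepsilon$ is the ball of radius $\varepsilon$ about $0$ and $|\cdot|$ is volume.

### 2.2 Anderson Acceleration

Put $w_k=g(x_k)-x_k$ (this is $w_{k+1}$ in [14]), $m_k=\min\{k,m\}$ and $I_k=\{k-m_k,\dots,k\}$. Given $x_0$, step $k\ge0$ of AA($m$) is as follows.

[a.] Choose $\alpha^k=(\alpha_j^k)_{j\in I_k}$ with sum one so as to minimize the norm of $p_k=\sum_{j\in I_k}\alpha_j^kw_j$.

[b.] Set $x_{k+1}=\sum_{j\in I_k}\alpha_j^k\,g(x_j)$.

In particular $x_1=g(x_0)$. Coefficients with sum one are minimizing if and only if
$$(p_k,w_j)=\|p_k\|^2\qquad\text{for all } j\in I_k. \tag{2.2}$$
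A step has *full rank* if the $w_j$, $j\in I_k$, are affinely independent. The minimizer is then unique; otherwise any minimizer is allowed.

We write $M_k=\sum_{j\in I_k}|\alpha_j^k|$. We let $W_k$ be the largest and, for $k\ge1$, $V_k$ the second largest of the numbers $\|w_j\|$, $j\in I_k$, counted with multiplicity.

## 3 Anderson Acceleration for Superlinearly Convergent Methods

**Assumption 3.1** There are $r>1$ and $L>0$ such that $\|g(x)-x^*\|\le L\|x-x^*\|^r$ on a closed ball $B$ about $x^*$, whose radius $R$ satisfies $LR^{r-1}\le\frac12$.

This is condition 1(a) of [14, Assumption 3.1], imposed only at the base point $x^*$. No differentiability is needed. On $B$ it gives
$$\tfrac12\|x-x^*\|\le\|g(x)-x\|\le\tfrac32\|x-x^*\|. \tag{3.1}$$

### 3.1 A Lower Bound for the Order

The improvement comes from the fact that the minimization keeps the coefficient of a dominant residual small.

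**Lemma 3.2** *Let Assumption 3.1 hold, and set $C_0=9\cdot2^{r-1}L$. If $k\ge1$ and $x_j\in B$ for $j\in I_k$, then*
$$\tfrac32\|x_{k+1}-x^*\|\le C_0M_kW_k^{r-1}V_k. \tag{3.2}$$

*Proof* Choose $l\in I_k$ with $\|w_l\|=W_k$. Each stored residual is a feasible combination, so $\|p_k\|\le V_k$. Hence
$$|\alpha_l^k|W_k\le\|p_k\|+\sum_{j\ne l}|\alpha_j^k|\|w_j\|\le(1+M_k)V_k.$$
Since $M_k\ge1$, it follows that $\sum_j|\alpha_j^k|\|w_j\|\le3M_kV_k$. By (3.1), $\|g(x_j)-x^*\|\le2^rLW_k^{r-1}\|w_j\|$. Multiplying by $|\alpha_j^k|$ and summing proves (3.2). □

**Theorem 3.3** (Convergence order for $m\ge1$) *Let Assumption 3.1 hold, let $M\ge1$ and $0\le\gamma<r-1$, and put $\rho=\rho(m,r-\gamma)$. There is a constant $K$ with the following property. Suppose that an AA($m$) sequence satisfies*
$$M_kW_k^\gamma\le M\qquad\text{for all }k\ge 1, \tag{3.3}$$
*and that for some $k_0\ge1$ we have $x_j\in B$ for $j\in I_{k_0}$ and $\vartheta:=KW_{k_0}<1$. Then all later iterates lie in $B$, and*
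$$\|w_k\|\le K^{-1}\vartheta^{\rho^{k-k_0}}\qquad(k\ge k_0). \tag{3.4}$$
*Consequently, a sequence satisfying (3.3) converges to $x^*$ if $x_0$ is close enough to $x^*$, and whenever it converges to $x^*$ its order is at least $\rho(m,r-\gamma)$.*

**Remark 3.4** Bounded coefficients correspond to $\gamma=0$. Put $\kappa=\min\{2,\frac{r+1}2\}$. Iterating [14, Theorem 3.9] gives order $\kappa^{1/(m+1)}$. For $m=1,2$, Theorems 3.5 and 3.8 of [14] give $\kappa^{1/m}$ if their constants stay bounded. By (2.1), $\rho^m=1+(r-1)/\rho$. Considering $\rho\le2$ and $\rho>2$ separately shows that $\rho(m,r)\ge\kappa^{1/m}$, with equality only for $m=1$, $r=3$.

*Proof* Put $q=r-1-\gamma$, and choose $K\ge1/R$ with $K^q\ge C_0M$. The bound in (3.4) holds for the indices in $I_{k_0}$, because $\rho^{j-k_0}\le1$ there. Suppose it holds, with iterates in $B$, up to an index $k\ge k_0$. All indices in $I_k$ are at least $k-m$, and at most one equals $k-m$. Therefore
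$$KW_k\le\vartheta^{\rho^{k-m-k_0}},\qquad KV_k\le\vartheta^{\rho^{k-m+1-k_0}}.$$
Lemma 3.2, (3.3) and $q+\rho=\rho^{m+1}$ now give
$$\tfrac32K\|x_{k+1}-x^*\|\le(KW_k)^q\,KV_k\le\vartheta^{\rho^{k+1-k_0}}.$$
Thus $x_{k+1}\in B$, and (3.1) completes the induction.

If $x_0$ is close to $x^*$, so is $x_1=g(x_0)$, and we may take $k_0=1$. If $x_k\to x^*$, we may take any large $k_0$. □

**Remark 3.5** The minimization entered only through $\|p_k\|\le V_k$. The order $\rho(m,r)$ therefore also holds, with no hypothesis on the coefficients, for the capped variant of AA (see [8]) that adds the constraint $M_k\le M$.

For $m=1$ the coefficients are automatically bounded when $x_0$ is near $x^*$. Indeed, $\|w_k\|\le\frac12\|w_{k-1}\|$ gives $|\alpha^k_{k-1}|\le\|w_k\|/\|w_k-w_{k-1}\|\le1$, and then (3.2) gives $\|w_{k+1}\|\le\frac12\|w_k\|$. The order $\rho(1,r)=\frac12(1+\sqrt{4r-3})$ agrees with that of the scalar secant method [13].

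### 3.2 Sharpness for Depth $m\ge2$

Fix $m\ge2$, $r>1$ and $0\le\gamma<r-1$, and put $q=r-1-\gamma$ and $\rho=\rho(m,r-\gamma)$.

On a line, the least squares problem with three or more residuals has many solutions. We use this freedom to build a long, slowly decreasing scalar sequence that ends at $0$. Small transversal components then make the chosen coefficients the unique minimizers. Finally we join infinitely many such blocks so that AA restarts by itself at the beginning of each.

Define $n_0=1$, $n_1=r$ and $n_2=2r-1$. For $k\ge2$, write $a=k-m_k$ and choose successively
$$n_{k+1}\in\big[\,r(k+1)\rho^{k+1},\ r(k+1)\rho^{k+1}+1\,\big]$$
at distance at least $\frac15$ from both of the numbers
$$n_{a+1}+(r-1)n_a,\qquad n_k+(r-1)n_{a+1}. \tag{3.5}$$
Then $n_{k+1}-n_k\ge r-1$ and $n_k\le r(k+1)\rho^k$ for all $k\ge0$, and $n_k^{1/k}\to\rho$. For $k\ge m$ we have $a+2\le k$, so
$$n_{a+1}+qn_a\le r(a+2)\rho^a(\rho+q)=r(a+2)\rho^{k+1}\le n_{k+1}-1.$$
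Together with $n_3\ge3r$, this gives
$$n_{k+1}-n_{a+1}-(r-1)n_a\ge\begin{cases}1,&2\le k\le m,\\ 1-\gamma n_a,&k>m.\end{cases} \tag{3.6}$$

Let $\varphi(s)=|s|^{r-1}s$, or let $\varphi(s)=s^r$ with $r$ an integer. We write $A\asymp A'$ if $A/A'$ lies between two positive constants.

**Lemma 3.6** (Scalar blocks) *Let $T\subset(0,\infty)$ be a compact interval. For all small $\varepsilon>0$ and all $N\ge m+1$, there are smooth functions $s_0,\dots,s_N$ of $t\in T$, and coefficient vectors $\alpha^k=(\alpha^k_j)_{j\in I_k}$ with sum one that are smooth in $t$, with the following properties. Here $u_k=\varphi(s_k)-s_k$, $s_{N+1}=0$ and $0\le k\le N$.*

(a) *$|s_k|\asymp|u_k|\asymp\varepsilon^{n_k}$ and $s_k'\neq0$ on $T$. Moreover $u_0=-\varepsilon t$, and $s_0/\varepsilon\to t$ with all derivatives as $\varepsilon\to0$.*

(b) *$\sum_j\alpha_j^k\varphi(s_j)=s_{k+1}$, and $\sum_j\alpha_j^ku_j=0$ if $k\ge1$.*

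(c) *$\alpha_k^k\ne0$ and $\alpha^k_{k-m_k}\ne0$.*

(d) *As $\varepsilon\to0$, the sum $\sum_{j<k}|\alpha_j^k|$ is $o(1)$ for $k\le m$ and $o(\varepsilon^{-\gamma n_{k-m}})$ for $k>m$.*

*The threshold for $\varepsilon$ and all estimates are uniform in $t$, $k$ and $N$.*

*Proof* Let $s_0$ be the small positive solution of $s_0-s_0^r=\varepsilon t$. The quotient $\zeta=s_0/\varepsilon$ solves $\zeta-\varepsilon^{r-1}\zeta^r=t$, so the claims about $s_0$ follow from the implicit function theorem. Put $s_1=s_0^r$, $\alpha^0_0=1$, and
$$\alpha_0^1=\frac{u_1}{u_1-u_0},\qquad\alpha_1^1=\frac{u_0}{u_0-u_1}.$$
With $v=s_0^{r-1}$, condition (b) for $k=1$ defines
$$s_2=-s_0^{2r-1}\,\frac{1-v^{r-1}}{1-2v+v^{r+1}}.$$
Here $d\log|s_2|/d\log s_0\to2r-1$ as $\varepsilon\to0$. For $3\le k\le N$ put $s_k=t\varepsilon^{n_k}$. This proves (a), and also (b)–(d) for $k\le1$.

Let $2\le k\le N$ and $a=k-m_k$, so that $a<a+1<k$. We take $\alpha^k$ supported on these three indices and drop the superscript. Put $\tau_j=\varphi(s_j)/u_j$, so $|\tau_j|\asymp\varepsilon^{(r-1)n_j}$. Since the gaps between the exponents are at least $r-1$, the ratios $u_l/u_j$ and $\tau_l/\tau_j$ are uniformly $o(1)$ for $l>j$. The two equations in (b) are equivalent to
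$$\alpha_{a+1}u_{a+1}(\tau_a-\tau_{a+1})=-s_{k+1}-\alpha_ku_k(\tau_a-\tau_k), \tag{3.7}$$
$$\alpha_au_a(\tau_a-\tau_{a+1})=s_{k+1}+\alpha_ku_k(\tau_{a+1}-\tau_k). \tag{3.8}$$
Set $\lambda=s_{k+1}/\big(u_{a+1}(\tau_a-\tau_{a+1})\big)$. These equations have the form
$$\alpha_{a+1}=-\lambda+o(1)\alpha_k,\qquad\alpha_a=o(1)\lambda+o(1)\alpha_k,$$
where the $o(1)$ factors are given smooth functions of $t$. The condition that the sum be one therefore determines a unique smooth solution, and
$$\alpha_k=1+o(1)+(1+o(1))\lambda. \tag{3.9}$$

If $k=N$, then $\lambda=0$. Otherwise $|\lambda|\asymp\varepsilon^{n_{k+1}-n_{a+1}-(r-1)n_a}$. Since $|\alpha_a|+|\alpha_{a+1}|\le2|\lambda|+o(1)$, (d) follows from (3.6).

By the first exclusion in (3.5), one of $|\lambda|$ and $1/|\lambda|$ is $O(\varepsilon^{1/5})$, so (3.9) gives $\alpha_k\ne0$. Also by (3.9), the right side of (3.8) equals
$$(1+o(1))s_{k+1}+(1+o(1))u_k\tau_{a+1}.$$
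For $k=N$ only the second term is present. For $k<N$ the two terms have exponents differing by at least $\frac15$, by the second exclusion in (3.5). In both cases $\alpha_a\ne0$. □

The next lemma shows that any coefficients with property (c) are the unique minimizers for suitable residuals in dimension $m$.

**Lemma 3.7** (Prescribing the coefficients) *Let $\alpha^0,\dots,\alpha^N$ have sum one and satisfy* (c). *Let $p_0,\dots,p_{m-1}$ be a basis of a Euclidean space $E$ with*
$$(p_k,p_j)=\|p_k\|^2\qquad(j\le k), \tag{3.10}$$
*and put $p_k=0$ for $k\ge m$. Define $y_0,\dots,y_N$ recursively by $\sum_{j\in I_k}\alpha_j^ky_j=p_k$. Then any $m$ consecutive $y_j$ form a basis of $E$. For each $k$, the $y_j$ with $j\in I_k$ are affinely independent and satisfy $(p_k,y_j)=\|p_k\|^2$.*

*Proof* For $k<m$, induction using $\alpha_k^k\ne0$ shows that $y_0,\dots,y_k$ and $p_0,\dots,p_k$ have the same affine hull. With (3.10), this proves the last assertion for $k<m$. It also shows that $y_0,\dots,y_{m-1}$ is a basis.

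Let $k\ge m$, and suppose that $y_{k-m},\dots,y_{k-1}$ is a basis. As $p_k=0$ and $\alpha_{k-m}^k\ne0$, the vector $y_{k-m}$ lies in the span of $y_{k-m+1},\dots,y_k$, so these form a basis too. The affine hull of the $m+1$ vectors $y_j$, $j\in I_k$, contains $0$ and a basis. It is therefore $E$, and these vectors are affinely independent. The inner product identity is trivial because $p_k=0$. □

For any unit vector $b\in E$ and any $0<\delta<1$, there is a basis $v_0,\dots,v_{m-1}$ satisfying (3.10) with
$$v_0=b,\qquad\|v_k\|\le\delta\quad(k\ge1). \tag{3.11}$$
To see this, take an orthonormal basis $(f_j)$ and $v_k=\sum_{j\ge k}\pi_jf_j$, where $\pi_j=\delta/m$ for $j\ge1$ and $\pi_0>0$ makes $\|v_0\|=1$. Then apply an orthogonal map that sends $v_0$ to $b$.

**Theorem 3.8** (Sharpness on open sets) *Let $m\ge2$, $r>1$ and $0\le\gamma<r-1$, and let $d\ge2m+1$ be a multiple of $4$. Let $g_0(x)=\ell(x)^{r-1}x$ on $\mathbb R^d$, where either*

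(A) *$\ell(x)=\|x\|$, or*

(B) *$r$ is an integer and $\ell(x)$ is the first coordinate of $x$.*

*There are a flat map $\psi:\mathbb R^d\to\mathbb R^d$ and an open set $S$ such that AA($m$) for $g=g_0+\psi$ has the following properties from every $x_0\in S$.*

(i) *Every step has full rank, and $x_k\to0$.*

(ii) *Condition (3.3) holds with $M=3$, and $W_k^\gamma\sum_{j<k}|\alpha_j^k|\to0$.*

(iii) *The order is exactly $\rho(m,r-\gamma)$.*

*The upper density of $S$ at $0$ is $1$ in case* (A) *and at least $\frac18$ in case* (B).

**Remark 3.9** The map $g$ satisfies Assumption 3.1. It is $C^\infty$ in case (B), and in case (A) if $r$ is an odd integer. For every $r\ge2$ it has a locally Lipschitz derivative, which is the smoothness assumed in [14]. For $\gamma=0$, (ii) says that $\alpha^k\to(0,\dots,0,1)$. Thus the guaranteed order does not improve even if the coefficients converge to those of the unaccelerated iteration.

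*Proof* We construct a family of sequences indexed by a parameter $\xi\in\mathbb R^d$. Each sequence consists of blocks $i=1,2,\dots$. Block $i$ has a scale $\varepsilon_i$, a last index $N_i$ and a tolerance $\eta_i$. These numbers are chosen in the order $\varepsilon_1,N_1,\eta_1,\varepsilon_2,N_2,\eta_2,\dots$, always with $\varepsilon_1\le\frac14$ and $\varepsilon_{i+1}\le\varepsilon_i^2$.

*Step 1: the parameter set.* Let $J_1=I$, and let $J_2,J_3$ be anticommuting skew-symmetric orthogonal matrices. Such matrices come from quaternion multiplication, since $4$ divides $d$. For every unit vector $\theta$, the vectors $J_1\theta,J_2\theta,J_3\theta$ are orthonormal.

The unit sphere with one point $\theta_*$ removed is contractible, so over it the bundle of their orthogonal complements has a smooth orthonormal frame. Hence there is a smooth orthogonal matrix $Q(\theta)$, $\theta\ne\theta_*$, with $Q(\theta)e_i=J_i\theta$ for $i=1,2,3$. From now on, the indices of $e_i$ and $J_i$ are read modulo $3$.

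Write $\theta=\xi/\|\xi\|$, and let $\Omega$ be the open cone of all $\xi\ne0$ with $\theta\ne\theta_*$ and $\ell(J_i\xi)>0$ for $i=1,2,3$. It fills the fraction $1$ of the unit ball in case (A). It fills the fraction $\frac18$ in case (B), where the three functionals are orthonormal. Exhaust $\Omega$ by nonempty bounded open sets with $\overline U_i\subset U_{i+1}$. Let $\|\cdot\|_i$ denote the $C^i$ norm on $\overline U_{i+2}$.

*Step 2: blocks on a line.* Choose an interval $T_i$ whose interior contains $\ell(J_i\xi)$ for all $\xi\in\overline U_{i+2}$. Apply Lemma 3.6 with $T_i,\varepsilon_i,N_i$, and evaluate its functions at $t=\ell(J_i\xi)$. This gives coefficients $\alpha^{i,k}(\xi)$, and we set
$$\hat s_{i,k}=\frac{s_k}{\ell(J_i\theta)},\qquad\hat u_{i,k}=\frac{u_k}{\ell(J_i\theta)},\qquad\hat x_{i,k}=\hat s_{i,k}J_i\theta,\qquad\hat w_{i,k}=\hat u_{i,k}J_i\theta.$$
Here $\varphi(s)=|s|^{r-1}s$ in case (A) and $\varphi(s)=s^r$ in case (B). Then
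$$g_0(\hat x_{i,k})=\hat x_{i,k}+\hat w_{i,k},\qquad\hat u_{i,0}=-\varepsilon_i\|\xi\|. \tag{3.12}$$
For $k\le N_i$, neither $s_k$ nor $s_k'$ vanishes on $T_i$. So $\hat x_{i,k}$ is the composition of $\pm J_i$ with a monotone change of scale along each ray. It is a smooth embedding of a neighborhood of $\overline U_{i+2}$.

By Lemma 3.6 we can take $\varepsilon_i$ so small that the following hold on $\overline U_{i+2}$, for $0\le k\le N_i$ and whatever $N_i$ is.

* The images of the $\hat x_{i,k}$ lie in the interiors of disjoint closed spherical shells about $0$. These shells lie in $B_{1/i}\setminus\{0\}$ and are closer to $0$ than all shells of earlier blocks.
* The norms $\|\hat w_{i,k}\|$ decrease in $k$ and are at most $\frac12$.
* The sum $\sum_{j<k}|\alpha_j^{i,k}|$ is at most $1/i$ for $k\le m$, and at most $(2\|\hat w_{i,k-m}\|)^{-\gamma}/i$ for $k>m$.
* The map $\hat x_{i,0}/\varepsilon_i$ is within $1/(2i)$ of $J_i$ in the $C^1$ norm.

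We have $\hat x_{i,N_i}=\varepsilon_i^{n_{N_i}}J_i\xi$ and $n_N^{1/N}\to\rho$. Having fixed $\varepsilon_i$, we can therefore choose $N_i\ge m+1$ with
$$\Big(\log\frac2{\|\hat x_{i,N_i}\|}\Big)^{1/N_i}\le\rho+\frac1i\qquad\text{on }\overline U_{i+2}. \tag{3.13}$$

*Step 3: subspaces for the blocks.* Put $h_i=(\sum_{l>i}\varepsilon_l^2)^{1/2}\le2\varepsilon_{i+1}$, and define $\omega_i\in(0,\frac\pi2)$ by $\tan\omega_i=h_i/\varepsilon_i$. Then $\omega_i\le2\varepsilon_i$. Starting from an orthonormal basis $(b_{-1},b_0,\nu_0)$ of $\mathbb R^3=\operatorname{span}\{e_1,e_2,e_3\}$, set
$$b_i=\cos\omega_i\,\nu_{i-1}-\sin\omega_i\,b_{i-2},\qquad\nu_i=\sin\omega_i\,\nu_{i-1}+\cos\omega_i\,b_{i-2}.$$
By induction $(b_{i-1},b_i,\nu_i)$ is orthonormal, and
$$h_{i-1}\nu_{i-1}=\varepsilon_ib_i+h_i\nu_i. \tag{3.14}$$
Moreover
$$\|b_{i+3}-b_i\|\le\|b_{i+3}-\nu_{i+2}\|+\|\nu_{i+2}-b_i\|\le\omega_{i+3}+\omega_{i+2}.$$
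Thus $b_i$ converges along each residue class modulo $3$. The three limits are orthonormal, because consecutive $b_i$ are orthogonal. After an orthogonal change of the starting basis, the limits are the $e_i$, and
$$\|b_i-e_i\|\le\sum_{l\ge i+2}\omega_l\le\varepsilon_{i+1}. \tag{3.15}$$

Since $d\ge2m+1$, we can fix two subspaces $Y_0,Y_1$ of dimension $m-1$, orthogonal to each other and to $\mathbb R^3$. Put $E_i=\mathbb Rb_i\oplus Y_{i\bmod2}$. Then $E_{i-1}$, $E_i$ and $\nu_i$ are mutually orthogonal. In $E_i$ choose a basis $(v_{i,k})$ as in (3.11), with $b=b_i$ and $\delta=\varepsilon_{i+1}$, and put $v_{i,k}=0$ for $k\ge m$. Nothing in this step depends on $\xi$.

*Step 4: joining the blocks.* Set
$$p_{i,k}=-\varepsilon_i\|\xi\|v_{i,k},\qquad c_i=-h_i\|\xi\|\nu_i.$$
Let $y_{i,k}\in E_i$ be given by Lemma 3.7 with the coefficients $\alpha^{i,k}$, and put $\tilde w_{i,k}=y_{i,k}+c_i$. Since $y_{i,0}=p_{i,0}$, (3.14) says that
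$$c_{i-1}=\tilde w_{i,0}. \tag{3.16}$$

List the vectors $\tilde w_{i,k}$, $0\le k\le N_i$, block after block, beginning with any block. We claim that at position $(i,k)$ the least squares problem has full rank, and that its solution is $\alpha^{i,k}$, extended by zeros on any residuals from block $i-1$.

These coefficients produce the combination $P=p_{i,k}+c_i$. For $j\in I_k$, Lemma 3.7 and $c_i\perp E_i$ give
$$(P,\tilde w_{i,j})=\|p_{i,k}\|^2+\|c_i\|^2=\|P\|^2.$$
Residuals from block $i-1$ are stored only if $k<m$, and then $0\in I_k$. Since $P\perp E_{i-1}$, (3.16) gives
$$(P,\tilde w_{i-1,j})=(P,c_{i-1})=(P,\tilde w_{i,0})=\|P\|^2.$$
Hence (2.2) holds.

For a window within one block, full rank follows from Lemma 3.7. For a window meeting two blocks, subtract $\tilde w_{i,0}$ from the other stored residuals. By (3.16) this leaves at most $m$ consecutive vectors $y_{i-1,j}\in E_{i-1}$, and the vectors $y_{i,j}-y_{i,0}\in E_i$ with $1\le j\le k$. Each group is linearly independent by Lemma 3.7, and $E_{i-1}\perp E_i$. This proves the claim.

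Now define positions and translations by
$$z_{i,0}=\hat s_{i,0}b_i,\qquad z_{i,k+1}=\sum_{j\in I_k}\alpha_j^{i,k}(z_{i,j}+\tilde w_{i,j}),\qquad D_i=\sum_{l\ge i}(z_{l+1,0}-z_{l,N_l+1}).$$
Convergence of the series is shown in Step 5. Put
$$x_{i,k}=Q(\theta)(z_{i,k}+D_i),\qquad w_{i,k}=Q(\theta)\tilde w_{i,k}.$$
The coefficients have sum one, so
$$x_{i,k+1}=\sum_{j\in I_k}\alpha_j^{i,k}(x_{i,j}+w_{i,j}),\qquad x_{i,N_i+1}=x_{i+1,0}.$$
Also $Q(\theta)$ preserves inner products. Consequently, for fixed $\xi$, the listed points form the AA($m$) sequence of any map $g$ that satisfies, at all of them,
$$g(x_{i,k})=x_{i,k}+w_{i,k}. \tag{3.17}$$

*Step 5: distance from the blocks on a line.* The vectors $z_{i,k}$ and $\tilde w_{i,k}$ are linear combinations of
$$b_i,\quad v_{i,1},\dots,v_{i,m-1},\quad h_i\nu_i.$$
The coefficients in these combinations are smooth functions of $\xi$ that are fixed once $\varepsilon_i$ and $N_i$ are chosen. If we replace these vectors by $e_i,0,\dots,0$, then Lemma 3.6(b) and (3.12) show that the recursions return $\hat s_{i,k}e_i$ and $\hat u_{i,k}e_i$. By (3.11) and (3.15), the replacement changes each vector by at most $2\varepsilon_{i+1}$. Thus
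$$\|z_{i,k}-\hat s_{i,k}e_i\|_i+\|\tilde w_{i,k}-\hat u_{i,k}e_i\|_i\le C_i\varepsilon_{i+1}\qquad(0\le k\le N_i),$$
with $C_i$ independent of $\varepsilon_{i+1}$ and of all later choices.

The same argument applies to $z_{i,N_i+1}$, for which the scalar value is $0$. Using Lemma 3.6(a) for $z_{i+1,0}$ and enlarging $C_i$, we also get, for small $\varepsilon_{i+1}$,
$$\|z_{i,N_i+1}\|_i+\|z_{i+1,0}\|_i\le C_i\varepsilon_{i+1}.$$

Let $\Lambda_i$ bound multiplication by $Q(\theta)$ in the norm $\|\cdot\|_i$. When choosing $\varepsilon_{l+1}$, we require in addition that
$$C_l\varepsilon_{l+1}\le2^{-l-1}\min_{i\le l}\eta_i/\Lambda_i.$$
The norms $\|\cdot\|_l$ increase with $l$. Hence the series $D_i$ converges on $\overline U_{i+2}$ with all derivatives, $\|D_i\|_i\le\eta_i/(2\Lambda_i)$, and
$$\|x_{i,k}-\hat x_{i,k}\|_i+\|w_{i,k}-\hat w_{i,k}\|_i\le\eta_i\qquad(0\le k\le N_i). \tag{3.18}$$

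*Step 6: the map.* We now specify $\eta_i$, using only data from Step 2. Fix $\chi_i\in C_c^\infty(U_{i+1})$ equal to $1$ on $U_i$. Let $\mu_i\in(0,1)$ be the smallest inner radius of the shells of block $i$.

If $\eta_i$ is small, any smooth maps $x_{i,k}$ satisfying (3.18) embed $U_{i+1}$ into their respective shells. This is the stability of embeddings on compact sets under $C^1$-small perturbations. The derivatives of the inverses up to order $i$ remain bounded as $\eta_i\to0$. Define
$$\psi(x_{i,k}(\xi))=\chi_i(\xi)\big[x_{i,k}(\xi)+w_{i,k}(\xi)-g_0(x_{i,k}(\xi))\big]\qquad(\xi\in U_{i+1},\ 0\le k\le N_i),$$
and set $\psi=0$ outside all these images.

By (3.12), (3.18) and the smoothness of $g_0$ away from $0$, the bracket tends to $0$ in $C^i$ as $\eta_i\to0$. We may therefore choose $\eta_i$ so that all derivatives of $\psi$ of order at most $i$ are bounded by $\mu_i^i$ on the shells of block $i$. We also take $\eta_i$ smaller than $\varepsilon_i/(2i)$, and smaller than half the minimum of all $\|\hat x_{i,k}\|$ and $\|\hat w_{i,k}\|$, $k\le N_i$, on $\overline U_{i+2}$.

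The shells are disjoint and accumulate only at $0$, so $\psi$ is smooth away from $0$. On block $i$ its derivatives of order at most $i$ are bounded by $\|x\|^i$. Hence every derivative of $\psi$ vanishes at $0$ faster than any power of $\|x\|$, and $\psi$ is $C^\infty$ and flat. For $\xi\in U_i$, the map $g=g_0+\psi$ satisfies (3.17) in block $i$ and in all later blocks.

*Step 7: conclusion.* Let $S=\bigcup_ix_{i,0}(U_i)$, which is open. By Step 4, AA($m$) started at $x_{i,0}(\xi)$ with $\xi\in U_i$ runs through blocks $i,i+1,\dots$ with full rank. This proves (i).

At position $(i,k)$ the largest stored residual is at most $1$, and for $k>m$ it is at most $2\|\hat w_{i,k-m}\|$. By Step 2, $W^\gamma\sum_{j<k}|\alpha_j^{i,k}|\le1/i$ there, where $W$ is that largest residual. Since $\sum_j|\alpha^{i,k}_j|\le1+2\sum_{j<k}|\alpha^{i,k}_j|$, this proves (ii).

By Theorem 3.3 the order is at least $\rho$. The point $x_{i,N_i}$ has iteration number at least $N_i$ and norm at least $\frac12\|\hat x_{i,N_i}\|$. So (3.13) shows that the order is at most $\rho$, which proves (iii).

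Finally, $x_{i,0}/\varepsilon_i$ is within $1/i$ of the isometry $J_i$ in $C^1$. For $i\ge2$ it therefore maps $U_i\cap B_{1-1/i}$ injectively into $B_1$, with Jacobian determinant of modulus at least $(1-1/i)^d$. Hence
$$\frac{|S\cap B_{\varepsilon_i}|}{|B_{\varepsilon_i}|}\ge\Big(1-\frac1i\Big)^d\,\frac{|U_i\cap B_{1-1/i}|}{|B_1|}\longrightarrow\frac{|\Omega\cap B_1|}{|B_1|},$$
and the limit is $1$ in case (A) and $\frac18$ in case (B). □

## 4 The Order of AA-Newton

Now let $g(x)=x-F'(x)^{-1}F(x)$. To show that this special form does not raise the guaranteed order, we use the following case of Sternberg's linearization theorem [15]. If $Z$ is a $C^\infty$ vector field near $0\in\mathbb R^d$ with $Z(0)=0$ and $Z'(0)=I$, then there is a local $C^\infty$ diffeomorphism $\Phi$ with $\Phi(0)=0$ and $\Phi'(y)Z(y)=\Phi(y)$.

**Theorem 4.1** (Optimal order for AA-Newton)

(a) *Let $F(x^*)=0$, with $F'$ Lipschitz near $x^*$ and $F'(x^*)$ boundedly invertible. If $x_0$ is close enough to $x^*$ and $M_k\le M$ for all $k$, then AA-Newton of depth $m$ converges with order at least $\rho(m,2)$, the root of $\rho^{m+1}=\rho+1$.*

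(b) *For each $m\ge2$ there is such an $F$, whose Newton map also has a Lipschitz derivative, and an open set of initial guesses of upper density one at $x^*$, from which all steps have full rank, $M_k\le3$, and the order equals $\rho(m,2)$. There is also a $C^\infty$ example, with upper density at least $\frac18$.*

*Proof* The Newton map satisfies Assumption 3.1 with $r=2$, so (a) follows from Theorem 3.3.

For (b), take $g(x)=\ell(x)x+\psi(x)$ from Theorem 3.8 with $r=2$ and $\gamma=0$. Near $0$ put $F_0(x)=x/(1-\ell(x))$. This map has a Lipschitz derivative, $F_0'(0)=I$, and its inverse is $y\mapsto y/(1+\ell(y))$. Differentiating along a ray gives $F_0'(x)x=x/(1-\ell(x))^2$. So with $y=F_0(x)$,
$$F_0'(x)(x-g(x))=y-F_0'(x)\psi(x)=:Z(y).$$
Both $F_0$ and its inverse are smooth away from $0$, and each of their derivatives is bounded by a power of the reciprocal distance to $0$. As $\psi$ is flat, $Z(y)-y$ is $C^\infty$ and flat.

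Let $\Phi$ linearize $Z$, and put $F=\Phi\circ F_0$. Then $F(0)=0$, $F'(0)$ is invertible, and
$$F'(x)(x-g(x))=\Phi'(y)Z(y)=F(x).$$
Thus $g$ is the Newton map of $F$ near $0$. The map $F$ has a Lipschitz derivative in case (A) and is $C^\infty$ in case (B). Omitting finitely many of the sets $x_{i,0}(U_i)$ from $S$ keeps all iterates in this neighborhood and does not change the upper density. □

In these examples $g'(0)=0$, so the lower bound on residual differences assumed in [14, (2.6)] also holds near $0$. The order given for $m\ge2$ in [14, Sect. 4] therefore depends on the quantitative independence hidden in the constant from [10]. That condition cannot be replaced by bounded coefficients and full rank. Table 1 compares the orders.

**Table 1** Orders for AA-Newton obtained by iterating the one-step estimates, assuming their constants stay bounded

| $m$ | [14, Sect. 3] | [11, Lemma 1] | Theorem 4.1 | [14, Sect. 4], with uniform independence |
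|---|---|---|---|---|
| 1 | 1.500 | 1.414 | 1.618 | 1.618 |
| 2 | 1.225 | 1.260 | 1.325 | 1.466 |
| 3 | 1.107 | 1.189 | 1.221 | 1.380 |
| 4 | 1.084 | 1.149 | 1.167 | 1.325 |

## 5 Anderson Acceleration for Sublinearly Convergent Methods

At the base point $x^*$, condition 1(b) of [14, Assumption 3.1] gives $\|g'(x^*)\|\le1$. The analysis there also uses the conditions
$$M_k\le M,\qquad\|w_k-w_{k-1}\|\ge\sigma\|x_k-x_{k-1}\|\qquad(k\ge1), \tag{5.1}$$
where we may take $M\ge1$ and $0<\sigma\le1$. We show that these hypotheses already give linear convergence. The principle that a small least squares gain constrains the stored residuals is used for strict contractions in [5, 8]. Here that gain is the only source of contraction.

**Theorem 5.1** (Linear convergence for $m\ge1$) *Let $g$ be $C^1$ on a neighborhood $\mathcal N$ of $x^*$, with $\|g'(x^*)\|\le1$. Suppose that an AA($m$) sequence satisfies (5.1) whenever $x_0,\dots,x_k\in\mathcal N$. If $x_0$ is close enough to $x^*$, depending on $g,\mathcal N,m,M,\sigma$, then*
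$$\|w_k\|\le\sqrt3\,\lambda^k\|w_0\|,\qquad\lambda=\Big(1+\frac{\sigma^2}{56(m+1)^2M^2}\Big)^{-1/2}, \tag{5.2}$$
*and $x_k$ converges R-linearly to a fixed point of $g$.*

*Proof* Put $A=g'(x^*)$, $\Gamma=(m+1)M^2/\sigma^2$ and $\eta=1/(24(m+1)\Gamma)$. Choose a closed ball $B\subset\mathcal N$ of radius $R$ about $x^*$ on which $\|g'-A\|\le\eta$. Let $\delta_j=\|w_{j+1}-w_j\|^2$ for $j\ge0$ and $\delta_j=0$ for $j<0$. Define
$$S_k=\sum_{j=k-m}^k\delta_j,\qquad T_k=\sum_{l=1}^m(m+1-l)\delta_{k-l},\qquad H_k=\|p_k\|^2+\frac{\|w_k\|^2}2+\frac{T_k}{4(m+1)}.$$

Suppose first that $x_0,\dots,x_{k+1}\in B$, and put $\Delta=\max_{j\in I_k}\|x_{k+1}-x_j\|$. By (5.1) and the Cauchy–Schwarz inequality, $M^2\Delta^2\le\Gamma S_k$. The identities
$$p_k=\sum_j\alpha_j^k(x_{k+1}-x_j),\qquad w_{k+1}=\sum_j\alpha_j^k\big(g(x_{k+1})-g(x_j)\big)$$
give $\|p_k\|\le M\Delta$ and $\|w_{k+1}-Ap_k\|\le\eta M\Delta$. Since $\|A\|\le1$,
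$$\|w_{k+1}\|^2\le\|p_k\|^2+3\eta\Gamma S_k\le4\Gamma S_k. \tag{5.3}$$
The midpoint of $w_k$ and $w_{k+1}$ is feasible at step $k+1$, so
$$\|p_{k+1}\|^2\le\tfrac12\|w_k\|^2+\tfrac12\|w_{k+1}\|^2-\tfrac14\delta_k.$$
Combining this with (5.3) and $T_{k+1}-T_k=(m+1)\delta_k-S_k$, we obtain
$$H_{k+1}\le H_k+3\eta\Gamma S_k-\frac{S_k}{4(m+1)}=H_k-\frac{S_k}{8(m+1)}.$$
On the other hand, $\|p_{k+1}\|\le\|w_{k+1}\|$ and $T_{k+1}\le mS_k$, so (5.3) gives $H_{k+1}\le(6\Gamma+\frac14)S_k\le7\Gamma S_k$. Therefore $H_{k+1}\le\lambda^2H_k$. As $H_0=\frac32\|w_0\|^2$ and $\|w_k\|^2\le2H_k$, the bound (5.2) holds for as long as the iterates stay in $B$.

Let $B'$ be the concentric ball of radius $R/(2M)$. If $x_0,\dots,x_k\in B'$, then $x_{k+1}\in B$, because $g$ is $2$-Lipschitz on $B$ and $M_k\le M$. Then (5.2) holds up to index $k+1$, and
$$\|x_{k+1}-x_0\|\le\frac1\sigma\sum_{j=0}^k\big(\|w_j\|+\|w_{j+1}\|\big)\le\frac{2\sqrt3\,\|w_0\|}{\sigma(1-\lambda)}.$$
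For $x_0$ close enough to $x^*$, this places $x_{k+1}$ in $B'$. By induction (5.2) holds for all $k$. By (5.1) the steps are $O(\lambda^k)$, so $x_k$ converges R-linearly. Its limit has zero residual. □

**Corollary 5.2** (Depth one) *Let $g$ be $C^1$ near $x^*$, with $\|g'(x^*)\|\le1$ and $I-g'(x^*)$ boundedly invertible. Then AA(1) converges R-linearly to $x^*$ from every sufficiently close initial guess.*

*Proof* Put $A=g'(x^*)$. Choose $\sigma\in(0,1]$ with $\|(I-A)x\|\ge2\sigma\|x\|$ for all $x$, and set $\tau=\sigma^2/4$. Let $\mathcal N$ be a ball about $x^*$ on which $\|g'-A\|\le\sigma\tau/3$. On $\mathcal N$ the residual map expands distances by at least $\sigma$. This gives the second condition in (5.1), and shows that $x^*$ is the only fixed point in $\mathcal N$.

Suppose that $x_0,\dots,x_{k+1}\in\mathcal N$ and $w_k\ne0$. Write $\alpha=\alpha_{k-1}^k$, and omit the terms containing $\alpha$ if $k=0$. By (2.2), $\|w_k-p_k\|^2=\|w_k\|^2-\|p_k\|^2$. Hence $|\alpha|\|x_{k-1}-x_k\|\le\|w_k\|/\sigma$. With $f(x)=g(x)-Ax$, we have
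$$x_{k+1}-x_k=p_k+\alpha(x_{k-1}-x_k),$$
$$w_{k+1}-Ap_k=f(x_{k+1})-f(x_k)-\alpha\big(f(x_{k-1})-f(x_k)\big).$$
Thus $\|w_{k+1}-Ap_k\|\le\frac{\sigma\tau}3(1+\frac2\sigma)\|w_k\|\le\tau\|w_k\|$.

Assume that $\|w_{k+1}-w_k\|<\tau\|w_k\|$. Then $\|Ap_k-w_k\|\le2\tau\|w_k\|$, so $\|p_k\|\ge(1-2\tau)\|w_k\|$ and $\|w_k-p_k\|\le2\sqrt\tau\|w_k\|$. It follows that
$$\|(I-A)w_k\|\le(2\tau+2\sqrt\tau)\|w_k\|<2\sigma\|w_k\|,$$
a contradiction. Hence $\|w_{k+1}-w_k\|\ge\tau\|w_k\|$. Since
$$|\alpha_{k+1}^{k+1}|\,\|w_{k+1}-w_k\|=\|p_{k+1}-w_k\|\le\|w_k\|,$$
we get $M_{k+1}\le1+2/\tau$. Theorem 5.1 now applies. □

For example, let $g(x)=(1-\|x\|^2)Ox$, where $O$ is an orthogonal matrix without the eigenvalue $1$. For small $x_0\ne0$ the plain iteration has $\|x_k\|\sim(2k)^{-1/2}$, whereas AA(1) converges linearly. In contrast, for the test map $x/(1+x)$ of [14], no fixed $\sigma$ satisfies (5.1) along a nonterminating sequence tending to $0$. That example is not covered by Theorem 5.1.

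## 6 Conclusions

For iterations of order $r>1$, the R-order that bounded coefficients guarantee for undamped AA($m$) is the root of $\rho^{m+1}=\rho+r-1$. For $m\ge2$, coefficient growth with exponent $\gamma<r-1$ lowers $r$ by exactly $\gamma$ in the worst case. The bound is attained from open sets of initial guesses with full rank least squares problems, including for Newton's method. For sublinear iterations with $\|g'(x^*)\|\le1$, condition (5.1) gives local linear convergence.

Several questions remain. Our examples use flat perturbations, so they do not decide whether analytic maps have a better guaranteed order. Their slow initial guesses have upper density one, and we do not know whether they can have density one. The sublinear case in which the lower bound in (5.1) degenerates is also left open here.
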